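# Recovering Markovian Multi-State Models from Marginal Survival Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Trial reports usually show one survival curve per endpoint. The distributions of progression-free survival (PFS) and overall survival (OS) do not determine the illness-death model behind them, and the same problem arises in larger multi-state models. The estimated curves, however, come from the same patients, so their sampling errors are dependent.

We determine what this dependence reveals when any number of curves from $n$ patients are known only at $m$ time points, and the transition intensities are unknown functions with $\beta$ derivatives. Each linear combination of the probabilities of the individual transitions has a *degree* $k$, which can be computed from the transition diagram. For $2\le k<\infty$, its minimax rate of estimation is
$$\min\Big\{1,\ n^{-1/2}+m^{-1/2}(1+n/m)^{(k-2)/2}+n\,m^{-2\beta-1}\Big\}.$$
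Degree one gives the rate $n^{-1/2}$. Infinite degree excludes consistent estimation even from exact curves.

Thus the illness-death model can be recovered if and only if $m\gg n^{1/(2\beta+1)}$, while degree $k\ge3$ requires exactly $m\gg n^{(k-2)/(k-1)}$. At a fixed resolution, a very large trial reveals less than a moderate one. The estimators are explicit and do not need the Markov assumption. The lower bounds hold even under it.

**KEY WORDS:** Aggregate data; Illness-death model; Kaplan–Meier curve; Minimax rate; Multi-state model

## 1 Introduction

In oncology, the joint distribution of PFS and OS is commonly described by an illness-death model. Its transition intensities are needed for planning trials (Meller et al., 2019), for adaptive tests (Schmidt and Danzer, 2025) and for economic evaluation (Woods et al., 2017). Those who need them often have access only to the published curves.

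Schmidt and Danzer (2025) distinguish hypotheses on the joint distribution of PFS and OS from hypotheses on the two margins. The distinction persists under the Markov assumption. The margins give two equations for three intensities, so that a third relation has to be supplied (their Appendix A.3). Yet their Section 3.6 points in the opposite direction. The covariation of their two marginal test statistics is a sum over the deaths without progression, and the rate of these deaths is precisely what the margins leave open. This raises the question studied here. *Which parts of a multi-state model can be read from the sampling noise of its marginal curves, and how finely must the curves be recorded?*

Event counts can be reconstructed from a published curve (Guyot et al., 2012), but not their linkage across endpoints. One response is to approximate the transition rates under structural assumptions (Pahuta et al., 2019). Another is to work with the family of compatible models (Mukhin et al., 2026). A third is to count simultaneous drops of the two curves as deaths without progression, which Palmer and Buyukkaramikli (2025) evaluate by simulation. Matching individual drops is reliable only if unrelated events rarely fall in the same time interval, which requires $m\gg n$.

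The idea that fluctuations of aggregate counts carry information is not new. Markov chains are estimated from state counts by Kalbfleisch et al. (1983), and from second moments of such counts by Bernstein and Sheldon (2016). Vardi (1996) identifies Poisson traffic rates from repeated observations of their sums, and Lev-Ari et al. (2023) use higher cumulants for this purpose. Duval (2014) shows that a homogeneous compound Poisson process ceases to be estimable when the sampling interval grows faster than the square root of the observation time. This corresponds to our threshold for degree three. Bai and Hsing (2005) and Jiao et al. (2025) characterize when a known form of dependence can be detected from two unlinked samples. These results do not cover a single cohort with unknown time-varying intensities. In that setting there is neither replication nor stationarity, and a rough intensity can imitate noise. The last difficulty is familiar from variance estimation in regression (Hall and Carroll, 1989; Wang et al., 2008), from which we borrow both differencing and the use of a random signal in the lower bound.

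The subject of this paper is a classification, with matching upper and lower bounds, for every progressive transition diagram whose states record the endpoints already reached. Each linear combination of the probabilities of the individual transitions falls into one of four classes:

- (i) *Degree one.* It is determined by the marginal distributions.
- (ii) *Degree two.* It is determined by covariances of the sampling errors, and it is estimable if and only if $m\gg n^{1/(2\beta+1)}$.
- (iii) *Degree $k\ge3$.* It needs cumulants of order $k$, and it is estimable if and only if $m\gg n^{(k-2)/(k-1)}$, whatever the value of $\beta\geq1$.
- (iv) *Infinite degree.* It is not estimable at any resolution.

Section 2 fixes the notation. Section 3 treats PFS and OS, including confidence intervals and censoring. The general theorem is in Section 4, and Section 5 discusses its scope. All proofs not given in the text are in the Appendices.

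## 2 General Aspects and Notation

We consider $n$ independent and identically distributed patients and $d$ endpoints $T_1,\dots,T_d$ on the in-study time interval $[0,1]$. The state of a patient is the set of endpoints already reached. A *transition diagram* consists of states, all reachable from the initial state $\emptyset$, and a set $\mathcal E$ of transitions $e=(g,g')$ with $g\subsetneq g'$. We write $g(e)=g$. The *pattern* $v_e\in\{0,1\}^d$ is the indicator vector of $g'\setminus g$. It lists the endpoints that $e$ triggers.

Let $p_g(t)$ be the probability of being in state $g$ at time $t$. Let the *flow* $\phi_e$ be the subprobability density of the time at which $e$ is made. Then
$$p_g(t)=I(g=\emptyset)+\int_0^t\Big(\sum_{e\text{ into }g}\phi_e-\sum_{e\text{ out of }g}\phi_e\Big).\tag{1}$$
In a Markov model with intensities $\alpha_e$ we have $\phi_e=p_{g(e)}\alpha_e$. For nonempty $U\subseteq\{1,\dots,d\}$, put
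$$f_U\coloneqq\sum_{e\in\mathcal E}\phi_e\prod_{a\in U}v_{e,a}.\tag{2}$$
This is the density of the simultaneous occurrence of all endpoints in $U$. In particular, $f_a\coloneqq f_{\{a\}}$ is the marginal density of $T_a$.

Fix an integer $\beta\ge1$ and $L>1$, and let $H^\beta$ be the $L^2$-Sobolev space on $[0,1]$. Our model class $\mathcal A$ consists of the Markov models with
$$\alpha_e\in H^\beta,\qquad 1/L\le\alpha_e\le L,\qquad \|\alpha_e^{(\beta)}\|_{L^2}\le L\qquad(e\in\mathcal E).$$

Let $h\coloneqq1/m$ and $I_i\coloneqq((i-1)h,ih]$. The data are the *tables*
$$D_{a,i}\coloneqq\#\{\text{patients with }T_a\in I_i\},\qquad a\le d,\ i\le m.$$
Except in Section 3.4, nobody is censored before time 1. The tables are then equivalent to the $d$ Kaplan–Meier curves at the times $ih$. Two quantities recur:
$$\mu\coloneqq n/m,\qquad\rho\coloneqq n\,m^{-2\beta-1}.$$
The first is the order of the number of events per interval. The second compares the squared roughness of the true curves with the variance of their noise.

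For weights $w\in\mathbb R^{\mathcal E}\setminus\{0\}$, the estimand and its minimax risk are
$$\vartheta_w\coloneqq\sum_e w_e\int_0^1\phi_e,\qquad R_{n,m}(w)\coloneqq\inf_{\hat\vartheta}\sup_{\alpha\in\mathcal A}\mathbb E|\hat\vartheta-\vartheta_w|,$$
where $\hat\vartheta$ ranges over functions of the tables. Constants $c,C,n_0$, and those implied by $\asymp$, never depend on $n$, $m$ or $\alpha$.

The upper bounds use only the following conditions, for some constant $L'$.

- **(C.1)** The process counting a patient's observed transitions has an intensity, with respect to the patient's own history, that is bounded by $L'$.
- **(C.2)** The flows of the observed transitions satisfy $\|\phi_e\|_{H^\beta}\le L'$.

Both hold uniformly on $\mathcal A$. For (C.2), apply induction on the order of differentiation in (1) and use that $H^\beta$ is an algebra.

## 3 Recovering the Illness-Death Model from the PFS and OS Curves

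### 3.1 The estimand

Let $T_1$ be PFS and $T_2$ be OS, and denote the states by $0$ (initial), $1$ (progressed) and $2$ (dead). Then
$$f_1=\phi_{01}+\phi_{02},\qquad f_2=\phi_{02}+\phi_{12}.$$
Adding $(-\eta,\eta,-\eta)$ to $(\phi_{01},\phi_{02},\phi_{12})$ changes neither margin. In particular, the margins do not determine
$$\vartheta\coloneqq\int_0^1\phi_{02},$$
the probability of dying without progression.

### 3.2 The estimator

A death without progression enters both tables in the same interval. The covariance of $D_{1,i}$ and $D_{2,i}$ is therefore approximately $\mu\phi_{02}(ih)$. We remove the unknown means with the forward difference $\Delta$ in the index $i$ and set
$$\hat\vartheta\coloneqq\frac1{n\binom{2\beta}{\beta}}\sum_{i=1}^{m-\beta}(\Delta^\beta D_1)_i\,(\Delta^\beta D_2)_i.\tag{3}$$

**Theorem 1.** *For all $n\ge n_0$ and $m\ge1$, the minimax risk for $\vartheta$ is of exact order*
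$$\min\{1,\ n^{-1/2}+m^{-1/2}+n\,m^{-2\beta-1}\}.$$
*It is attained by $\hat\vartheta$, truncated to $[0,1]$.*

For $m\ge n$, the tables give the same rate as linked patient records. For $n^{1/(2\beta+1/2)}\le m\le n$, the rate is $m^{-1/2}$, although each interval may contain very many events. On coarser grids the third term dominates, and the risk *increases* with $n$.

### 3.3 Distribution of the estimator

**Theorem 2.** *Fix $\alpha\in\mathcal A$. Let $n,m\to\infty$ with $\rho=o(n^{-1/2}+m^{-1/2})$. Then $(\hat\vartheta-\vartheta)/\sigma_{n,m}$ converges in distribution to $\mathcal N(0,1)$, where*
$$\sigma_{n,m}^2\coloneqq\frac{\vartheta(1-\vartheta)}n+\frac1m\,\frac{\binom{4\beta}{2\beta}}{\binom{2\beta}{\beta}^2}\int_0^1\big(f_1f_2+\phi_{02}^2\big).$$

The first summand is the variance with linked records, and the second is the cost of not having them. Inserting the consistent estimator of $\alpha$ from Corollary 1 below gives confidence intervals. Theorem 2 also yields a test of a prespecified joint distribution of PFS and OS. It uses only the two curves, and it is consistent against alternatives with the same margins and a different $\vartheta$.

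### 3.4 Censoring and reading errors

Suppose that censoring is independent, with survival function $G\in H^\beta$ and $G(1)>0$, and that the tables also give the numbers at risk. The observed flows are $G\phi_e$, so (C.1) and (C.2) still hold. With $y_0\coloneqq Gp_0$, the cumulative intensity is $\Lambda_{02}(t)=\int_0^tG\phi_{02}/y_0$.

To estimate it, multiply the $i$th summand of (3) by $I(ih\le t)/\hat y_0(ih)$, where $\hat y_0$ is the fraction at risk for PFS. With $y_0$ in place of $\hat y_0$, Proposition 1 below bounds the error by $O_P(n^{-1/2}+m^{-1/2}+\rho)$. The replacement costs $O_P(n^{-1/2}(1+\rho))$, because $\|\hat y_0-y_0\|_\infty=O_P(n^{-1/2})$ and, by Appendix B.1,
$$\sum_i\mathbb E(\Delta^\beta D_a)_i^2\le Cn(1+\rho).\tag{4}$$
By (2), the same argument applies to $\Lambda_{01}(t)$, and to $\Lambda_{12}(t)-\Lambda_{12}(s)$ for fixed $s>0$.

Next suppose that the uncensored curves are read with arbitrary errors of size at most $\varepsilon$. By (4) and the Cauchy–Schwarz inequality, $\hat\vartheta$ changes in mean by at most
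$$C\big(\varepsilon\sqrt{nm(1+\rho)}+\varepsilon^2nm\big).$$
Errors of order $o(n^{-(\beta+1)/(2\beta+1)})$ are thus compatible with consistency, provided $m$ is chosen to grow only slightly faster than $n^{1/(2\beta+1)}$.

## 4 Recovery in General Markovian Multi-State Models

### 4.1 The degree of an estimand

The *degree* of $w$ is the smallest degree of a polynomial $P$ on $\mathbb R^d$ with
$$P(0)=0,\qquad P(v_e)=w_e\quad(e\in\mathcal E).$$
It is infinite if no such polynomial exists. This happens exactly when two transitions with the same pattern have different weights. The degree of a transition is that of its indicator vector.

Since the patterns are binary, a polynomial of minimal degree may be taken multilinear, say $P(x)=\sum_UP_U\prod_{a\in U}x_a$. By (2),
$$\vartheta_w=\sum_UP_U\int_0^1f_U.\tag{5}$$

### 4.2 The estimator

For a set $U$ of size $q$, define a filter $(\gamma_0,\dots,\gamma_\ell)$ by
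$$\gamma_0=1\ \ (q=1,\ \ell=0),\qquad \gamma_j=(-1)^j\tbinom\beta j\ \ (q=2,\ \ell=\beta),\qquad\gamma_j=e^{2\pi\mathrm ij/q}\ \ (q\ge3,\ \ell=q-1).$$
In each case $\sum_j\gamma_j^s=0$ for $1\le s<q$, and $\Gamma\coloneqq\sum_j\gamma_j^q>0$. The use of roots of unity to isolate a cumulant is due to Good (1975). For a weight function $\psi$, put
$$Z_{a,i}\coloneqq\sum_j\gamma_jD_{a,i+j},\qquad\hat F_U(\psi)\coloneqq\frac1{n\Gamma}\operatorname{Re}\sum_{i=1}^{m-\ell}\psi(ih)\prod_{a\in U}Z_{a,i}.$$

**Proposition 1.** *Assume (C.1) and (C.2), and let $\psi$ have supremum norm and total variation at most $L'$. If $q=2$, or if $q\ge3$ and $m\ge\sqrt n$, then*
$$\mathbb E\Big|\hat F_U(\psi)-\int_0^1\psi f_U\Big|\le C\big(n^{-1/2}+m^{-1/2}(1+\mu)^{(q-2)/2}+\rho\big).$$
*For $q=1$, the bound is $C(n^{-1/2}+h)$, and it is $Cn^{-1/2}$ if $\psi\equiv1$.*

In view of (5), we let $\hat\vartheta_w$ be $\sum_UP_U\hat F_U(1)$, truncated to $[-\|w\|_1,\|w\|_1]$.

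### 4.3 The minimax rate

Put $r_1\coloneqq n^{-1/2}$, $r_\infty\coloneqq1$ and
$$r_k\coloneqq\min\big\{1,\ n^{-1/2}+m^{-1/2}(1+\mu)^{(k-2)/2}+\rho\big\}\qquad(2\le k<\infty).$$

**Theorem 3.** *For any transition diagram and any $w$ of degree $k$,*
$$R_{n,m}(w)\asymp r_k\qquad\text{for all }n\ge n_0,\ m\ge1.$$
*For finite $k$, the rate is attained by $\hat\vartheta_w$. For $k=\infty$, the lower bound remains valid if all $d$ curves are observed exactly.*

**Corollary 1.** *Let $k\ge2$ be the largest degree of a transition, and let $m=m_n$. An estimator with $\sup_{\mathcal A}\mathbb E\|\hat\alpha-\alpha\|_\infty\to0$ exists if and only if*

- *$k=2$ and $m/n^{1/(2\beta+1)}\to\infty$, or*
- *$3\le k<\infty$ and $m/n^{(k-2)/(k-1)}\to\infty$.*

### 4.4 Examples

*PFS and OS.* The patterns are $v_{01}=(1,0)$, $v_{12}=(0,1)$ and $v_{02}=v_{01}+v_{12}$. Hence $w$ has degree one if $w_{02}=w_{01}+w_{12}$, and degree two otherwise. Death without progression corresponds to $P=x_1x_2$. Theorem 1 is therefore a case of Theorem 3.

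*Nested endpoints.* Let $T_1\le\dots\le T_d$, as for first progression, second progression and death, with death counted in each. Every pattern is an interval $\{a,\dots,b\}$ and determines its transition. With $x_0=x_{d+1}=0$, the indicator of this pattern among all intervals is
$$x_ax_b-x_{a-1}x_b-x_ax_{b+1}+x_{a-1}x_{b+1}.$$
So the degree never exceeds two, however many endpoints there are.

*Several complications.* Suppose that $k\ge2$ non-fatal complications can occur one at a time in any order, and that death is possible from every living state. Let $T_a$ be the time to complication $a$ or death, and let $T_{k+1}$ be OS. The patterns of the deaths fill the face $x_{k+1}=1$ of the cube. Death without any complication is represented by $x_1\cdots x_k$, and no polynomial of lower degree agrees with it on that face. Its degree is thus $k$, so three complications require $m\gg n^{1/2}$ and four require $m\gg n^{2/3}$.

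In the same model, the probability that a given complication comes first has infinite degree. If the curve of the time $T_0$ to any event is published as well, both estimands have degree at most two. They are then represented by $x_0x_{k+1}$ and $x_0x_a-x_0x_{k+1}$.

## 5 Discussion

Marginal distributions and marginal estimates carry different information. The former leave the illness-death model undetermined. The latter determine it as soon as the grid is fine enough to separate sampling noise from the shape of the true curves. For larger models, the degree says which order of cumulant is needed. It can be computed before a trial is reported, and the last example shows that one additional curve can lower it from infinity to two.

The results are sharp in order, and we have not determined optimal constants or studied small samples. Smoothness of the observed flows is a real restriction. It fails if progression is recorded only at common visit times. The bound for reading errors in Section 3.4 is a sufficient condition, and we do not claim that it is sharp. Finally, the lower bounds concern a nonparametric class. A correctly specified parametric model may be identified by its margins alone.

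## Appendices

## A Technical details about the Markovian multi-state model

### A.1 Perturbation of the flows

Let $\phi^0$ and $p^0$ belong to the model $\alpha_e\equiv1$. On $[1/2,1]$, all these functions are smooth and bounded away from zero. Given a smooth $\eta=(\eta_e)$ that vanishes on $[0,1/2]$, put $\phi\coloneqq\phi^0+\eta$ and define $p$ by (1). Set $\alpha_e\coloneqq\phi_e/p_{g(e)}$ on $[1/2,1]$ and $\alpha_e\coloneqq1$ before.

There is $\varepsilon_0>0$ such that $\|\eta\|_{H^\beta}\le\varepsilon_0$ implies that $p_g,\phi_e\ge c$ on $[1/2,1]$ and that $\|\alpha_e-1\|_{H^\beta}\le C\|\eta\|_{H^\beta}$ is small enough for $\alpha\in\mathcal A$. We call such $\eta$ *admissible*. By uniqueness for the forward equation, the Markov model $\alpha$ has flows $\phi$. Its estimand is
$$\vartheta_w(\eta)=\vartheta_w(0)+\sum_ew_e\int\eta_e.$$

### A.2 Comparison with independent Poisson processes

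Let $N_e(t)$ count the patients who have made transition $e$ by time $t$. Let $Y_g(t)$ be the number in state $g$, obtained from $N$ by adding entries and subtracting exits. Under the law $\mathbb P_\eta$ of the Markov model, $N_e$ has intensity $Y_{g(e)}(t-)\alpha_e(t)$.

Let $\mathbb Q_\eta$ agree with $\mathbb P_0$ on $[0,1/2]$. On $(1/2,1]$, let the increments of the $N_e$ under $\mathbb Q_\eta$ be Poisson processes with intensities $n\phi_e$, independent of each other and of the past. This law is defined whenever $\phi\ge0$. The tables are functions of $N$, and we extend estimators arbitrarily to all integer tables.

**Lemma 1.** *There is $c_0>0$ such that, for $n\ge n_0$, every admissible $\eta$ and every event $E$,*
$$\mathbb Q_\eta(E)\ge1/4\quad\Longrightarrow\quad\mathbb P_\eta(E)\ge c_0.$$

*Proof.* Under $\mathbb Q_\eta$, the process $M_g\coloneqq Y_g-np_g$ is a centered martingale on $[1/2,1]$, by (1). Doob's inequality gives $\mathbb E\sup M_g^2\le Cn$. Let $\tau$ be the first time $t\ge1/2$ at which $|M_g(t)|>np_g(t)/2$ for some $g$. Then $\mathbb Q_\eta(\tau\le1)\le C/n$.

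Let $\mathbb Q'$ follow $\mathbb Q_\eta$ up to $\tau$ and use the Markov intensities afterwards. This is possible because all $Y_g(\tau)\ge0$ for large $n$. On $(1/2,\tau]$, the intensities $\lambda'_e=n\phi_e$ and $\lambda_e=Y_{g(e)}(\cdot-)\alpha_e$ satisfy
$$\lambda_e\ge cn,\qquad|\lambda_e-\lambda'_e|\le L\sup|M_{g(e)}|.$$
The likelihood formula for counting processes (Andersen et al., 1993, Section II.7) gives
$$\mathrm{KL}(\mathbb Q'\|\mathbb P_\eta)=\mathbb E'\sum_e\int_{1/2}^{\tau\wedge1}\Big(\lambda_e'\log\frac{\lambda_e'}{\lambda_e}-\lambda_e'+\lambda_e\Big)dt\le\mathbb E'\sum_e\int_{1/2}^{\tau\wedge1}\frac{(\lambda_e'-\lambda_e)^2}{\lambda_e}dt\le C.$$
For large $n$ we have $\mathbb Q'(E)\ge1/4-C/n\ge1/5$. The claim follows from the data processing bound $\mathbb Q'(E)\log(1/\mathbb P_\eta(E))\le\mathrm{KL}(\mathbb Q'\|\mathbb P_\eta)+\log2$. ∎

### A.3 An identity induced by the degree

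For $z=(z_1,\dots,z_d)$, write $u_e\coloneqq z^{v_e}-1$. For a multi-index $\nu\in\mathbb N_0^{\mathcal E}$, write $u^\nu\coloneqq\prod_eu_e^{\nu_e}$.

**Lemma 2.** *If $w$ has finite degree $k$, there are $\sigma\in\mathbb R^{\mathcal E}$ and finitely many coefficients $b_\nu$ such that*
$$\sum_e\sigma_ew_e=1,\qquad\sum_e\sigma_eu_e=\sum_{|\nu|\ge k}b_\nu u^\nu.$$

*Proof.* The vector $w$ lies outside the linear space of vectors $(P(v_e))_e$ with $P(0)=0$ and $\deg P<k$. Choose $\sigma$ orthogonal to that space with $\sigma\cdot w=1$. Put $S(z)\coloneqq\sum_e\sigma_eu_e$. Expanding the exponential function shows that $S(e^{t_1},\dots,e^{t_d})=O(|t|^k)$.

Let $l_1,\dots,l_r$ be a basis of the lattice generated by the patterns, and put $y_j\coloneqq z^{l_j}$. Then $S$ is a Laurent polynomial in $y$. The map $t\mapsto(t\cdot l_j)_j$ is onto $\mathbb R^r$, so $S$ vanishes to order $k$ at $y=(1,\dots,1)$. Hence $S\in\mathfrak m^k$, where $\mathfrak m$ is the ideal generated by the $y_j-1$ in the ring of Laurent polynomials in $y$.

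This ideal is also generated by the $u_e$. Indeed, the $v_e$ generate the lattice, and
$$z^{l+l'}-1=z^l(z^{l'}-1)+(z^l-1),\qquad z^{-l}-1=-z^{-l}(z^l-1).$$
Consequently $S=\sum_{|\nu|=k}L_\nu u^\nu$, where each $L_\nu$ is a Laurent polynomial in the variables $1+u_e$.

Let $M$ be a power of $\prod_e(1+u_e)$ that clears all denominators. Then $MS$ is a polynomial in $u$ whose monomials have degree at least $k$, and $1-M$ is a polynomial in $u$ without constant term. The identity
$$S=MS\sum_{j<k}(1-M)^j+(1-M)^kS$$
is the required representation. ∎

**Lemma 3.** *Let $\pi_\lambda$ be the probability mass function of $\sum_eN_ev_e$ for independent $N_e\sim\mathrm{Poisson}(\lambda_e)$. Write $\partial$ for differentiation in $\lambda$, and put $\|F\|_\lambda^2\coloneqq\sum F^2/\pi_\lambda$, the sum being over the support. Then*
$$\|\partial^\nu\pi_\lambda\|_\lambda^2\le\nu!/\lambda^\nu,\qquad\text{and, with $\sigma,b_\nu$ from Lemma 2,}\qquad\sum_e\sigma_e\partial_e\pi_\lambda=\sum_{|\nu|\ge k}b_\nu\partial^\nu\pi_\lambda.$$

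*Proof.* The generating function of $\pi_\lambda$ is $\exp(\sum_e\lambda_eu_e)$, on which $\partial_e$ acts as multiplication by $u_e$. This gives the identity.

For the mass function $\bar\pi_\lambda$ of the whole vector $(N_e)$, we have $\sum\bar\pi_{\lambda+s}\bar\pi_{\lambda+t}/\bar\pi_\lambda=\exp(\sum_es_et_e/\lambda_e)$. Comparing coefficients gives $\sum(\partial^\nu\bar\pi_\lambda)^2/\bar\pi_\lambda=\nu!/\lambda^\nu$. Since $\partial^\nu\pi_\lambda/\pi_\lambda$ is a conditional expectation of $\partial^\nu\bar\pi_\lambda/\bar\pi_\lambda$, Jensen's inequality finishes the proof. ∎

## B Distributional properties of the estimators

Fix $U$ and its filter, and assume (C.1) and (C.2). The variable $Z_{a,i}$ is a sum of $n$ independent copies of
$$\zeta_{a,i}\coloneqq\sum_j\gamma_jI(T_a\in I_{i+j}),$$
which vanishes unless the patient makes a transition in the *window* $W_i\coloneqq I_i\cup\dots\cup I_{i+\ell}$. Any collection of windows splits into *clusters*, the connected components under overlap. A tilde denotes centering.

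We use the Leonov–Shiryaev formula (Brillinger, 1981, Theorem 2.3.2). For an array of random variables, it expresses the joint cumulant of the row products as a sum over those partitions of the array whose blocks connect all rows. Each partition contributes the product of the joint cumulants of its blocks.

**Lemma 4.** *The joint cumulant of a fixed number of variables $\zeta_{a,i}$ or $\bar\zeta_{a,i}$ is $O(h^J)$ if their windows form $J$ clusters. Moreover, for nonempty $B\subseteq U$,*
$$\kappa_{B,i}\coloneqq\operatorname{cum}(\zeta_{a,i}:a\in B)=\sum_j\gamma_j^{|B|}\int_{I_{i+j}}f_B+O(h^2).\tag{6}$$

*Proof.* By (C.1), the transition times can be obtained by thinning a Poisson process of rate $L'$. Thus a mixed moment that involves $J'$ clusters is $O(h^{J'})$. A cumulant is a signed sum of products of moments, and in each product every cluster occurs at least once. This proves the first claim.

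Two transitions occur in $W_i$ with probability $O(h^2)$. Outside that event, $\prod_{a\in B}\zeta_{a,i}$ equals $\gamma_j^{|B|}$ if all endpoints of $B$ occur together in $I_{i+j}$, and it vanishes if there is no such $j$. The other terms of the cumulant are products of at least two moments, each of order $h$. ∎

**Lemma 5.** *Let $V\coloneqq\sum_i\psi_i\prod_{a\in U}(\tilde Z_{a,i}+s_{a,i})$, with constants $|\psi_i|\le C$ and $|s_{a,i}|\le C\sqrt\mu$. For $r\ge2$, any joint cumulant of $r$ variables, each equal to $V$ or $\bar V$, is bounded in modulus by $C_r\,m(\mu+\mu^{rq/2})$.*

*Proof.* Expand over indices $i_1,\dots,i_r$ whose windows form $J$ clusters, and apply the Leonov–Shiryaev formula to the resulting $r\times q$ array.

A singleton block contributes at most $C\sqrt\mu$. A larger block $B$ that meets $J_B$ clusters contributes at most $Cnh^{J_B}=C\mu h^{J_B-1}$, by Lemma 4. Since the blocks connect all rows, at least one block is not a singleton, and $\sum_B(J_B-1)\ge J-1$.

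The product over the blocks is therefore at most $Ch^{J-1}\mu^{rq/2}$ if $\mu\ge1$, and at most $Ch^{J-1}\mu$ if $\mu\le1$. There are $O(m^J)$ index tuples with $J$ clusters. ∎

### B.1 Proof of Proposition 1 and of the upper bound in Theorem 3

By (6), the boundedness of $f_U$ and the bounded variation of $\psi$,
$$\frac1\Gamma\sum_i\psi(ih)\kappa_{U,i}=\int_0^1\psi f_U+O(h).\tag{7}$$
For $q=1$, the estimator is an average of bounded independent variables with mean (7). It is unbiased if $\psi\equiv1$.

*The case $q=2$.* Write $U=\{1,2\}$ and $s_{a,i}\coloneqq\mathbb EZ_{a,i}$. The integral representation of a difference of order $\beta$ gives $|s_{a,i}|\le Cnh^\beta\int_{W_i}|f_a^{(\beta)}|$. By the Cauchy–Schwarz inequality,
$$\sum_is_{a,i}^2\le Cn^2h^{2\beta+1}=Cn\rho.$$
Together with $\operatorname{Var}Z_{a,i}\le C\mu$, this proves (4). Now decompose
$$n\Gamma\hat F_U(\psi)=\sum_i\psi(ih)\tilde Z_{1,i}\tilde Z_{2,i}+\sum_i\psi(ih)\big(s_{1,i}\tilde Z_{2,i}+s_{2,i}\tilde Z_{1,i}\big)+\sum_i\psi(ih)s_{1,i}s_{2,i}.\tag{8}$$
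The last sum is $O(n\rho)$. Each event time lies in at most $\ell+1$ windows, so the middle sum has variance at most $Cnh\sum_{a,i}s_{a,i}^2\le Cn^2h\rho$. The first sum has mean $n\sum_i\psi(ih)\kappa_{U,i}$ and, by Lemma 5, variance at most $Cm(\mu+\mu^2)$. Division by $n\Gamma$ and (7) bound the mean error by
$$C\big(n^{-1/2}+m^{-1/2}+h+\sqrt{h\rho}+\rho\big)\le C\big(n^{-1/2}+m^{-1/2}+\rho\big).$$

*The case $q\ge3$, $nh^2\le1$.* Put $o_i\coloneqq h+\sum_e\int_{W_i}|\phi_e'|$. Then $o_i\le C\sqrt h$ and $\sum_io_i^2\le Ch$. For $B\ne U$ we have $\sum_j\gamma_j^{|B|}=0$, so (6) gives
$$|n\kappa_{B,i}|\le C\mu o_i\le C\sqrt\mu.$$
In particular, Lemma 5 applies with $s_{a,i}=\mathbb EZ_{a,i}$, and it yields
$$\operatorname{Var}\hat F_U(\psi)\le Cn^{-2}m(\mu+\mu^q)=C(n^{-1}+m^{-1}\mu^{q-2}).$$
Next, $\mathbb E\prod_aZ_{a,i}$ is the sum of $\prod_Bn\kappa_{B,i}$ over all partitions of $U$. The partition with one block gives (7). Every other partition has between $2$ and $q$ blocks, and so it adds to the bias at most
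$$\frac Cn\sum_i\mu^2o_i^2(1+\mu)^{(q-2)/2}\le Cnh^3(1+\mu)^{(q-2)/2}\le Ch(1+\mu)^{(q-2)/2}.$$
This proves Proposition 1.

The upper bound of Theorem 3 follows from (5). The remaining cases are $k=\infty$, and $k\ge3$ with $m<\sqrt n$. In both, $r_k=1$, so any bounded estimator suffices. ∎

### B.2 Proof of Theorem 2

Use (8) with $\psi\equiv1$, and call its first sum $V$. After division by $n\Gamma$, the other two sums and the bias in (7) are $O_P(\sqrt{h\rho}+\rho+h)=o_P(\sigma_{n,m})$. It remains to treat $V$.

The Leonov–Shiryaev formula gives $\operatorname{Var}V=nK_4+n^2K_2$, where
$$K_4\coloneqq\sum_{i,i'}\operatorname{cum}(\zeta_{1,i},\zeta_{2,i},\zeta_{1,i'},\zeta_{2,i'}),\qquad K_2\coloneqq\sum_{i,i'}\big(C^{11}_{ii'}C^{22}_{ii'}+C^{12}_{ii'}C^{21}_{ii'}\big),$$
and $C^{aa'}_{ii'}\coloneqq\operatorname{Cov}(\zeta_{a,i},\zeta_{a',i'})$.

Pairs of disjoint windows contribute $O(m^2h^4)=O(h^2)$ to $K_2$. For $|l|\le\beta$, the argument for (6) gives, uniformly in $i$,
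$$C^{aa'}_{i,i+l}=(-1)^l\tbinom{2\beta}{\beta+l}\,h\,f_{\{a,a'\}}(ih)+o(h).$$
Since $\sum_l\binom{2\beta}{\beta+l}^2=\binom{4\beta}{2\beta}$ and $f_{\{1,2\}}=\phi_{02}$,
$$K_2=h\tbinom{4\beta}{2\beta}\int_0^1(f_1f_2+\phi_{02}^2)+o(h).$$

For a single patient, $\sum_i\tilde\zeta_{1,i}\tilde\zeta_{2,i}$ has variance $K_4+K_2$. As $m\to\infty$, it converges boundedly and almost surely to $\Gamma\,I(T_1=T_2\le1)$. Hence $K_4\to\Gamma^2\vartheta(1-\vartheta)$, and
$$\operatorname{Var}V\sim n^2\Gamma^2\sigma_{n,m}^2\asymp m(\mu+\mu^2).$$
By Lemma 5, the standardized cumulant of $V$ of any order $r\ge3$ is $O(\min(m,n)^{1-r/2})$. The method of moments gives asymptotic normality. ∎

## C Lower bounds for the risk

### C.1 Reduction to the Poisson model

Passing from $m$ to a multiple of $m$ can only lower the minimax risk. Doubling $m$ changes $r_k$ by a bounded factor. We may therefore assume that $m$ is even.

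We use the method of two priors (Tsybakov, 2009, Section 2.7) in the following form.

**Lemma 6.** *Let $\delta>0$, and let $\Pi_0,\Pi_\delta$ be priors on perturbations $\eta$ with $\phi\ge0$. Suppose that:*

1. *For $\theta\in\{0,\delta\}$, with $\Pi_\theta$-probability at least $7/8$, the perturbation is admissible and $|\vartheta_w(\eta)-\vartheta_w(0)-\theta|\le\delta/4$.*
2. *The laws of the data under $\int\mathbb Q_\eta\,d\Pi_0$ and $\int\mathbb Q_\eta\,d\Pi_\delta$ have total variation distance at most $1/4$.*

*Then the minimax risk over $\mathcal A$ is at least $c_0\delta/4$ for $n\ge n_0$.*

*Proof.* Given an estimator, consider the test that compares it with $\vartheta_w(0)+\delta/2$. Under one of the two mixtures, this test errs with probability at least $3/8$. Hence some $\eta$ with the properties in condition 1 has $\mathbb Q_\eta(|\hat\vartheta-\vartheta_w(\eta)|\ge\delta/4)\ge1/4$. Apply Lemma 1. ∎

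Under $\mathbb Q_\eta$, the columns $(D_{a,i})_a$ with $I_i\subset(1/2,1]$ are independent. They have the laws $\pi_{\lambda_i}$ of Lemma 3, with $\lambda_{i,e}=n\int_{I_i}\phi_e$. The earlier columns are independent of these, and their law does not depend on $\eta$.

We verify condition 2 along a path of laws indexed by $\theta\in[0,\delta]$. If its Fisher information is at most $\mathcal I$, the total variation distance between its ends is at most $\delta\sqrt{\mathcal I}/2$.

### C.2 The terms caused by noise

Fix a smooth $\omega\ge0$ with support in $(1/2,1)$ and integral one. Put $\omega_i\coloneqq n\int_{I_i}\omega\le C\mu$. For finite $k$, take $\sigma$ from Lemma 2 and let $\eta=\theta\omega\sigma$. This perturbation is admissible for $0\le\theta\le c$. It changes the estimand by $\theta$, and all $\lambda_{i,e}\asymp\mu$.

The derivative in $\theta$ of the mass function of column $i$ is $\omega_i\sum_e\sigma_e\partial_e\pi_{\lambda_i}$. By Lemma 3, the information in that column is always at most $C\mu$. If $\mu\ge1$, the identity in Lemma 3 also bounds it by $C\mu^{2-k}$. Hence
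$$\mathcal I\le Cn,\qquad\text{and}\qquad\mathcal I\le Cm\mu^{2-k}\quad\text{if }\mu\ge1.$$
Lemma 6 with point masses gives $R_{n,m}(w)\ge cn^{-1/2}$. For $k\ge2$ and $\mu\ge1$, it also gives
$$R_{n,m}(w)\ge c\min\{1,\ m^{-1/2}\mu^{(k-2)/2}\}.$$
For $\mu<1$, the second term of $r_k$ is at most $Cn^{-1/2}$.

This proves the lower bound for $k=1$. It also proves it for $3\le k<\infty$. Indeed, either $m\ge\sqrt n$ and then $\rho\le1/m$, or $m<\sqrt n$ and then the second term of $r_k$ exceeds one.

If $k=\infty$, choose transitions $e,e'$ with the same pattern and different weights. Let $\sigma$ be supported on them, with $\sigma_e=-\sigma_{e'}$ and $\sigma\cdot w=1$. Under $\mathbb Q_\eta$, the exact curves depend on $N_e$ and $N_{e'}$ only through their sum. Their law is therefore free of $\theta$, and Lemma 6 applies with constant $\delta$.

### C.3 The term caused by roughness

It remains to show that $R_{n,m}(w)\ge c\min(1,\rho)$ when $k=2$ and $\rho\ge m^{-1/2}$. If $\rho>1$, double $m$ repeatedly until $2^{-2\beta-1}<\rho\le1$. For large $n$ we may thus assume
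$$m^{-1/2}\le\rho\le1,\qquad\text{so that}\qquad m\ge n^{1/(2\beta+1)},\qquad\mu=\rho m^{2\beta}\ge m^{3/2}.$$

*The priors.* Write the quadratic part in Lemma 2 as $\frac12u^{\mathsf T}Bu$, with $B$ symmetric. We cancel it by a random, rapidly varying perturbation of the flows.

Let $\varepsilon>0$ be a small constant and $\delta\coloneqq c\varepsilon^2\rho$. For $0\le\theta\le\delta$ and $I_i\subset(1/2,1]$, draw independent vectors
$$\xi_i\sim\mathcal N\big(0,\ \varepsilon^2\rho\mu\,\mathrm{Id}-\theta\omega_iB\big).$$
For small $c$, the eigenvalues of these covariance matrices lie between $\varepsilon^2\rho\mu/2$ and $2\varepsilon^2\rho\mu$.

Let $\chi$ be a smooth odd function with $\chi(s)=s$ for $|s|\le\varepsilon\mu$, and with
$$|\chi|\le2\varepsilon\mu,\qquad|\chi'|\le1,\qquad|\chi''|\le C/(\varepsilon\mu).$$
Let $K\ge0$ be smooth, with support in $(0,1)$ and integral one. Define $\Pi_\theta$ as the law of
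$$\eta_e(t)=\theta\sigma_e\omega(t)+\frac1\mu\sum_i\chi(\xi_{i,e})\,K(mt-i+1).$$
For small $\varepsilon$, the flows are always bounded away from zero on $[1/2,1]$. The Poisson means are
$$\lambda_{i,e}=n\int_{I_i}\phi_e^0+\theta\sigma_e\omega_i+\chi(\xi_{i,e})\asymp\mu.$$

*Condition 1 of Lemma 6.* The random part of $\eta$ has expected squared $H^\beta$-norm at most
$$Cm\cdot\frac{\varepsilon^2\rho\mu}{\mu^2}\cdot h^{1-2\beta}=C\varepsilon^2.$$
By Markov's inequality, we can fix $\varepsilon$ so that $\eta$ is admissible with probability at least $15/16$.

The random part changes the estimand by $n^{-1}\sum_{i,e}w_e\chi(\xi_{i,e})$. This variable has mean zero and variance at most $C\rho/n$. Since $\rho\ge m^{-1/2}\ge n^{-1/2}$, the variance is $o(\delta^2)$. Chebyshev's inequality gives condition 1 for large $n$.

*Condition 2 of Lemma 6.* Under the mixture, the columns remain independent. Fix a column and drop its index from $\xi$ and $\lambda$. For a centered Gaussian vector with covariance $\Sigma(\theta)$, the heat equation states that $\frac d{d\theta}\mathbb EF(\xi)=\frac12\sum\dot\Sigma_{ee'}\mathbb E\,\partial_e\partial_{e'}F(\xi)$. It gives $\frac d{d\theta}\mathbb E\pi_\lambda=\omega_i\,\mathbb EA$, where
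$$A\coloneqq\sum_e\sigma_e\partial_e\pi_\lambda-\frac12\sum_{e,e'}B_{ee'}\chi'(\xi_e)\chi'(\xi_{e'})\,\partial_e\partial_{e'}\pi_\lambda-\frac12\sum_eB_{ee}\chi''(\xi_e)\,\partial_e\pi_\lambda.$$

If all $|\xi_e|\le\varepsilon\mu$, then $\chi'=1$ and $\chi''=0$. By Lemma 3, the quadratic terms cancel exactly, so that
$$A=\sum_{|\nu|\ge3}b_\nu\partial^\nu\pi_\lambda,\qquad\|A\|_\lambda^2\le C\mu^{-3}.$$
The complementary event has probability at most $C\rho/\mu\le C/\mu$, by Chebyshev's inequality. On it, Lemma 3 still gives $\|A\|_\lambda^2\le C\mu^{-2}$.

Since $(a,b)\mapsto a^2/b$ is convex for $b>0$, the information in the mixed column is at most $\omega_i^2\,\mathbb E\|A\|_\lambda^2\le C/\mu$. Hence
$$\mathcal I\le Cm/\mu\le Cm^{-1/2}.$$
Condition 2 therefore holds for large $n$. Lemma 6 gives $R_{n,m}(w)\ge c\rho$, which completes the proof of Theorems 1 and 3. ∎

### C.4 Proof of Corollary 1

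The stated conditions are equivalent to $r_k\to0$. They are necessary by Theorem 3, because each $\int_0^1\phi_e$ is a Lipschitz function of $\alpha$ in the supremum norm.

Conversely, let $r_k\to0$, so that also $m\to\infty$. Apply Proposition 1 with $\psi=I_{[0,t]}$. This gives estimators of the functions $\Phi_e(t)\coloneqq\int_0^t\phi_e$ whose expected $L^1$-errors tend to zero uniformly on $\mathcal A$.

The class $\mathcal A$ is compact in the supremum norm, and $\alpha\mapsto(\Phi_e)_e$ is continuous into $L^1$. This map is injective, because the flows determine $p$ by (1) and $p_g>0$ on $(0,1]$. Its inverse is therefore uniformly continuous. An element of $\mathcal A$ whose $(\Phi_e)_e$ is closest to the estimates is thus uniformly consistent in probability. Since $\mathcal A$ is bounded, it is also uniformly consistent in mean. ∎
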